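# Perfect sets of operators on Markov equivalence classes with required and forbidden adjacencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Jia and Yu constructed a *perfect* set of six types of operators on Markov equivalence classes of sparse directed acyclic graphs. It yields an irreducible reversible Markov chain with a known stationary distribution. We ask what becomes of this chain when part of the skeleton is known. If some adjacencies are forbidden, or if some are required, the set remains perfect. If both kinds of knowledge are present, it is PSPACE-complete to decide whether the chain can move from one given class to another. This holds even for skeletons of bounded degree, where two communicating classes can be exponentially many steps apart. We then introduce a seventh type of operator, with at most one instance per directed edge. The enlarged set is perfect for every family of skeletons that is connected under single-edge changes. On the bounded-degree spaces above, its diameter is linear in the number of vertices.

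## 1. Introduction

Conditional independencies determine a directed acyclic graph (DAG) only up to Markov equivalence. Equivalence classes are therefore natural states for sampling causal models. In applications the model space is often narrowed by background knowledge [13]: certain variables are known to be directly related, and others are known not to be.

He, Jia and Yu [10] gave a reversible irreducible chain on the classes with $p$ vertices and at most $n$ edges. They suggested extending it to classes of bounded degree and to connected classes. Their proof of irreducibility takes every class to the empty graph, a route that is closed once a single adjacency is required.

In this paper we study their operators under constraints on the skeleton. One-sided constraints do no harm (Theorem 1). Two-sided constraints make the chain simulate arbitrary polynomial-space computations (Theorem 2). One further type of operator restores irreducibility whenever the allowed skeletons permit it (Theorem 3).

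### 1.1. Markov equivalence classes with constrained skeletons

Two DAGs are Markov equivalent exactly when their skeletons and $v$-structures agree [15]. We identify a class with its *completed PDAG*, in which an edge is directed if all members orient it alike and is undirected otherwise. The class of a DAG $D$ is $[D]$. Its *chain components* are the components of its undirected part.

In a completed PDAG, $\Pi_v$ is the set of parents of $v$, $N_v$ is the set of its undirected neighbors, and $N_{xy}=N_x\cap N_y$. In a DAG, the parent set is $\mathrm{pa}(v)$. We write $A+v$ and $A-v$ for adding and removing one element.

For a nonempty family $\mathcal G$ of undirected graphs on $p$ given vertices, let $\mathcal S(\mathcal G)$ be the set of classes with skeleton in $\mathcal G$. The main example is
$$\mathcal S(F,H)=\{C: F\subseteq \text{skeleton of } C\subseteq H\}.$$
Edges of $F$ are *required*, pairs outside $H$ are *forbidden*, and the other pairs are *optional*. No orientation is prescribed.

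### 1.2. Markov chains on completed PDAGs

An operator modifies some edges of a completed PDAG. A *consistent extension* of the modified graph is a DAG that contains its arrows and has the same skeleton and $v$-structures. The class of such a DAG is the *result* of the operator. The operator is *valid* if the result exists and contains the modified edges.

The set $\mathcal O$ of [10, Definition 9], without the bound on the number of edges, consists of the following operators.

- **InsertU** $x-y$, if it is valid and the edges from $x$ and $y$ to each common child stay directed. Validity implies $\Pi_x=\Pi_y$.
- **DeleteU** $x-y$, if $N_{xy}$ is a clique.
- **InsertD** $x\to y$, if it is valid and the edge from $y$ to each common child stays directed.
- **DeleteD** $x\to y$, if $N_y$ is a clique and $w\to y$ stays directed for each $w\in\Pi_y\setminus(\Pi_x+x)$.
- **MakeV**, which turns an induced path $x-z-y$ into $x\to z\leftarrow y$, if it is valid.
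- **RemoveV**, which undirects a $v$-structure $x\to z\leftarrow y$, if $\Pi_x=\Pi_y$, $\Pi_z=\Pi_x\cup N_{xy}\cup\{x,y\}$, and every undirected path from $x$ to $y$ meets $N_{xy}$.

On a space $\mathcal S$ we keep the operators whose results lie in $\mathcal S$. A set of operators is *perfect* if it is valid, distinguishable (different operators on a class have different results), reversible and irreducible. Choosing operators uniformly then gives a reversible chain. Its stationary probability at $C$ is proportional to the number of operators on $C$ [10, Proposition 1].

By [10, Theorems 2–4 and Lemmas 6–11], $\mathcal O$ is valid and distinguishable, and its types form three mutually inverse pairs, in the order listed. These properties survive restriction to any space, so only irreducibility is in question. Two classes *communicate* if a sequence of operators within the space joins them.

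The six operators build on those of Chickering [5] and are used for Bayesian structure learning [3]. Bernstein and Tetali [2] shortened the proof of irreducibility and found classes that are close in Hamming distance but far apart for the chain. Zhou and Chang [16] studied fast and slow mixing under posterior distributions. Required and forbidden edges were considered for chains on chordal graphs in [11]. We know of no earlier study of them for $\mathcal O$.

Larger neighborhoods arise from adding or deleting an edge in any member [6], or from reversing one [9, 12]. These can be exponentially large, although the former can be sampled efficiently [14]. Our seventh operator is a special case of the turning move of Hauser and Bühlmann [9]. The new point is that one move per directed edge can be selected in a way that keeps both reversibility and irreducibility.

Section 2 treats the six operators, Section 3 constructs the enlarged set, and Section 4 discusses open problems. All proofs are in the Appendix.

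## 2. The six operators under constraints on the skeleton

### 2.1. One-sided constraints

**Theorem 1.** *If $\mathcal G$ is closed under deleting edges, or closed under adding edges, then $\mathcal O$ is perfect on $\mathcal S(\mathcal G)$.*

The first case follows from the proof in [10]. It covers forbidden adjacencies and bounds on degrees. The second case needs a new argument. It covers required adjacencies and the space of all connected classes.

### 2.2. Required and forbidden adjacencies together

With both constraints, irreducibility can fail. Let $F=H$ be a star with three leaves. No operator applies to the class in which all edges point to the center. An estimator based on the chain then describes only the classes that communicate with the starting point, so one would like to know which classes these are.

For the full neighborhoods of [6] there is a simple answer.

**Proposition 1.** *Join two classes of $\mathcal S(F,H)$ if they have members that differ by the presence of one edge. Two classes are connected in this graph if and only if they have the same $v$-structures $a\to c\leftarrow b$ with $ac,bc\in F$ and $ab\notin H$.*

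For $\mathcal O$, no criterion can be checked in polynomial time unless P = PSPACE.

**Theorem 2.**

1. *It is PSPACE-complete to decide, given $F\subseteq H$ and two classes of $\mathcal S(F,H)$, whether they communicate under $\mathcal O$.*
2. *There is $c>0$ such that, for all large $p$, some space $\mathcal S(F,H)$ on $p$ vertices contains two communicating classes that are at least $2^{cp}$ operators apart.*

*Both statements hold with $H$ of maximum degree at most 15.*

By comparison, all distances in the space of [10] are $O(n)$.

The reduction uses exactly the conditions that make InsertD and DeleteD reversible. The source of an oriented tree acts as a robot, an idea familiar from motion planning [7]. The robot can change stored Boolean variables near either end of the tree. It can travel between the ends only if those variables satisfy a given formula.

## 3. A reversible Markov chain for general constraints on the skeleton

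### 3.1. Construction of a perfect set of operators

To repair the chain we must reverse edges. Allowing all reversals gives too many operators. For example, let $y$ lie in an undirected clique $Q+y$, and let a further vertex $z$ have as parents $y$ and two pendant vertices. Reversing $y\to z$ in different members gives $2^{|Q|}$ classes. We keep only the reversal in which $y$ has as few parents as acyclicity allows.

For a directed edge $y\to z$ of $C$, let $\Lambda_{y,z}$ be the set of $w\in N_y$ from which $C$ has a path to $z$ with no other vertex in $N_y+y$. The path may use undirected edges and forward arrows.

**Definition 1 (TurnD).** The operator "TurnD $y\to z$" replaces $y\to z$ by $z\to y$, and directs $w\to y$ for each $w\in\Lambda_{y,z}$ not adjacent to $z$. It is admitted on $C$ if:

- **(td₁)** $\Lambda_{y,z}$ is a clique;
- **(td₂)** $C$ has no directed path of length at least two from $y$ to $z$;
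- **(td₃)** its result $C'$ contains $z\to y$, and TurnD $z\to y$ satisfies td₁ and td₂ on $C'$ and results in $C$.

Lemma 9 shows that the result exists under td₁ and td₂. When no undirected edge is modified, TurnD is Chickering's ReverseD [5]. Let $\mathcal O^+$ consist of $\mathcal O$ and the admitted TurnD operators.

Call $\mathcal G$ *linked* if any two of its graphs are joined within $\mathcal G$ by insertions and deletions of single edges.

**Theorem 3 (A perfect set of operators).** *$\mathcal O^+$ is perfect on $\mathcal S(\mathcal G)$ if and only if $\mathcal G$ is linked. Suppose that the skeletons of two classes are joined by $L$ single-edge changes through graphs of $\mathcal G$ with maximum degree at most $\Delta$. Then the classes are joined by at most $p\Delta^2+2L\Delta^3$ operators.*

The theorem applies to a single prescribed skeleton, and to connected skeletons with at most $n$ edges for $n\ge p$. It also applies to every $\mathcal S(F,H)$, with or without upper bounds on edges and degrees. If $H$ has maximum degree $\Delta$, the diameter of $\mathcal S(F,H)$ is at most $2p\Delta^4$.

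### 3.2. Algorithm

One step of the chain at $C$ is as follows.

- **Step A.** List the operators of $\mathcal O$ as in [10], discarding those that leave the space.
- **Step B.** For each directed edge, test td₁–td₃, and add the admitted TurnD operators to the list.
- **Step C.** Record the length $M$ of the list and apply a uniformly chosen operator.

Step B needs a bounded number of graph searches, clique tests and completions of a PDAG per edge. By Theorem 3 and [10, Proposition 2], weighting the visited classes by $1/M$ gives consistent estimates for the uniform distribution on $\mathcal S(\mathcal G)$ whenever $\mathcal G$ is linked.

## 4. Conclusions and discussions

The six operators can safely be used with a list of required adjacencies or with a list of forbidden ones. With both lists they should be supplemented, and TurnD is enough.

Several questions remain. Theorem 2 concerns two given classes, and we have not determined the complexity of deciding whether a whole space is irreducible. We do not know whether hardness persists when the forbidden adjacencies are replaced by a bound on the number of edges. Finally, Theorem 3 bounds the diameter of the chain but not its mixing time.

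## Appendix: Preliminary results and proofs

### A.1. Preliminary results

An edge $y\to z$ of a DAG is *covered* if $\mathrm{pa}(z)=\mathrm{pa}(y)+y$.

**Lemma 1** ([1, 4, 5, 9]). *Let $C$ be a completed PDAG.*

1. *$C$ has no partially directed cycle, and the vertices of a chain component have the same parents.*
2. *The members of $C$ are the DAGs obtained from any one member by successively reversing covered edges.*
3. *In each member, $\mathrm{pa}(y)\setminus\Pi_y$ is a clique. Conversely, choose an ordered clique $q_1,\dots,q_r$ in each of several chain components. Some member has $\mathrm{pa}(q_i)=\Pi_{q_i}\cup\{q_1,\dots,q_{i-1}\}$ for all the chosen cliques.*

**Lemma 2.** *Let $D$ be a member of $C$, and let $q_1,\dots,q_r$ be any ordering of $\mathrm{pa}(y)\setminus\Pi_y$. The subgraph on the proper ancestors of $y$ can be replaced by an equivalent DAG with $\mathrm{pa}(q_i)=\Pi_y\cup\{q_1,\dots,q_{i-1}\}$. This preserves the class of $D$, and of any DAG having the same subgraph on this set and no edge entering it.*

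*Proof.* Restrict a member given by Lemma 1(3) to this set. Equivalent DAGs have equivalent induced subgraphs. Since no edge enters the set, the replacement creates no cycle and changes no $v$-structure. ∎

We next describe the operators in terms of members.

**Lemma 3.** *In parts 1 and 2, let $D^-$ be obtained from the DAG $D^+$ by deleting $x\to y$.*

1. *If $x\to y$ is covered and no common child of $x,y$ lies in their chain component, then DeleteU takes $[D^+]$ to $[D^-]$.*
2. *Let $x\to y$ be directed in $C^+$. DeleteD $x\to y$ belongs to $\mathcal O$ and takes $C^+$ to $C^-$ if and only if there are such members $D^\pm$ of $C^\pm$ for which:*
   - *(α) every edge leaving $y$ in $D^+$ is directed in $C^+$;*
   - *(β) every arrow $w\to y$ of $C^+$ with $w\notin\Pi_x+x$ is directed in $C^-$.*
3. *Suppose $D$ contains $x\to z\to y$, with $x,y$ nonadjacent and $\mathrm{pa}(y)=\mathrm{pa}(z)-x+z$. If $z-y$ is undirected in $[D]$, then reversing $z\to y$ gives a member of the result of MakeV $x\to z\leftarrow y$.*

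*Proof.* In each case the new DAG contains all arrows of the modified graph. It is a consistent extension provided its new $v$-structures occur in that graph.

In parts 1 and 2, the new $v$-structures are at the common children of $x$ and $y$. In part 1 their edges are directed by hypothesis. Moreover, $N_{xy}$ consists of parents of $x$ in $D^+$, so it is a clique.

In part 2, a member satisfying (α) exists exactly when $N_y$ is a clique. For a common child $z$, the edge $y\to z$ is then directed, and so is $x\to z$ by Lemma 1(1). Condition (β) is the remaining condition on DeleteD.

In part 3, $x-z$ is undirected because $\Pi_z=\Pi_y$. The reversal is acyclic because the other parents of $y$ are parents of $z$. Its only new $v$-structure is $x\to z\leftarrow y$. ∎

### A.2. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* The proof of [10, Theorem 5] reaches the empty graph using only deletions and RemoveV. This gives the first case. In the second case, repeated use of Lemma 4 takes every class to the unique class with complete skeleton. ∎

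**Lemma 4.** *If the skeleton of $C$ is not complete, some sequence of MakeV and RemoveV operators leads to a class that admits InsertU.*

*Proof.* Call two vertices of a DAG *twins* if they have the same parents. Some member of $C$ has twins. To see this, take the longest initial clique of a topological order, and let $y$ be the next vertex. Reorder the clique so that $\mathrm{pa}(y)$ comes first. The following vertex of the clique is a twin of $y$.

We use the following move. If $\mathrm{pa}(q)=Q$ and $\mathrm{pa}(x)=\mathrm{pa}(y)=Q+q$, then reversing both $q\to x$ and $q\to y$ is a MakeV. Indeed, the first reversal is covered, and Lemma 3(3) applies to the second. The inverse move is a RemoveV.

Among all members $D$ of classes reachable by MakeV and RemoveV, choose twins $x,y$ whose parent set $P$ contains as many nonadjacent pairs as possible. Subject to this, maximize $|P|$. Let $D^+$ be $D$ with $x\to y$ added. This edge is covered. If Lemma 3(1) applies, its inverse is the desired InsertU.

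Otherwise, let $z$ be the topologically first common child in the chain component of $x,y$ in $[D^+]$. Let $\Pi$ be the parent set of that component. The parents of $z$ within the component form a clique containing $x$ and $y$. By the choice of $z$,
$$\mathrm{pa}(z)=P'+x+y,\qquad \Pi\subseteq P'\subseteq P .$$
If $P'=P$, the inverse move makes $x,y$ twins with parent set $P+z$, a contradiction.

If $P'\ne P$, use Lemma 2 to order $P\setminus\Pi$ with $P\setminus P'=\{q_1,\dots,q_r\}$ last. Apply the move to $q_r,\dots,q_1$ in turn. Now $q_1$ and $z$ are twins with parent set $P'+x+y$. All nonadjacent pairs of $P$ lie in $\Pi$, and the new set also contains the pair $x,y$. This is again a contradiction. ∎

*Proof of Proposition 1.* Changing an optional edge preserves the stated $v$-structures. For the converse we adapt the argument of [4]. Delete all optional edges to obtain acyclic orientations $D,D'$ of $F$.

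Let $v$ be a sink of $D'$, and let $c$ be the first child of $v$ in a topological order of $D$. We may assume that $v$ immediately precedes $c$. Each parent of $v$ is adjacent to $c$ in $H$, and each other parent of $c$ is adjacent to $v$ in $H$. Otherwise $D$ and $D'$ would differ in one of the stated $v$-structures.

Hence we can add edges to make $v\to c$ covered, reverse it, and delete the added edges. Repeat until $v$ is a sink, and continue with the other vertices. ∎

### A.3. Proof of Theorem 2

Let $\Phi$ be a formula in conjunctive normal form with clauses $1,\dots,M$. Its variables are divided into two nonempty sets, *left* and *right*. Let $\Gamma_\Phi$ be the graph on its satisfying assignments in which two assignments are adjacent if they agree on all left variables or on all right variables.

**Proposition 2.** *One can construct in polynomial time $F\subseteq H$, with a number of vertices linear in the length of $\Phi$, and a class $C_\sigma\in\mathcal S(F,H)$ for any satisfying assignment $\sigma$, with the following properties.*

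1. *$C_\sigma$ and $C_\tau$ communicate if and only if $\sigma$ and $\tau$ are connected in $\Gamma_\Phi$.*
2. *Their distance is at least $\mathrm{dist}_{\Gamma_\Phi}(\sigma,\tau)-1$.*
3. *If clauses have at most four literals and each literal occurs at most twice, then $H$ has maximum degree at most 15.*

*Proof of Theorem 2.* Operators can be tested and applied in polynomial time. Guessing them one at a time places the problem in PSPACE, by Savitch's theorem.

It is PSPACE-complete to decide whether two solutions of a 3-CNF formula $\psi$ are joined by single-variable flips through solutions [8]. Take left variables $\xi$ and right variables $\eta$. Let $\Phi$ assert $\psi(\xi)$, $\psi(\eta)$, and that $\xi,\eta$ differ in at most one coordinate. The last condition takes four clauses of length four for each pair of coordinates. Then $(\xi,\xi)$ and $(\xi',\xi')$ are connected in $\Gamma_\Phi$ exactly when $\xi$ and $\xi'$ are joined by flips. This proves part 1.

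For part 2, let the left variables hold an even $N$-bit number $k$. Let the right variables hold an odd $N$-bit number $h$, the $N$-bit number $h'=h+1$, and the carries of this addition. If the second-lowest bits of $k$ and $h$ agree, require all higher bits to agree. Otherwise require $k=h'$. This takes $O(N)$ clauses of length at most four and expresses $|k-h|=1$. Thus $\Gamma_\Phi$ is a path with $2^N-2$ vertices. Adding isolated vertices gives all large $p$.

For the degree bound, replace each variable by one copy per occurrence, all on the same side, and force the copies to agree by a cycle of implications. This preserves $\Gamma_\Phi$, and each literal now occurs at most twice. ∎

**The construction.** We begin with disjoint trees called *tracks*. The *main track* contains a path, the *spine*. From left to right, the spine consists of a vertex $c_j$ for each left variable $j$, then
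$$e_1,f_1,g_1,\ \dots,\ e_M,f_M,g_M,$$
and then a vertex $c_j$ for each right variable. The main track also has a leaf $d_j$ attached to each $c_j$. We call $f_ig_i$ *gate $i$*.

Each variable $j$, with literals $\ell$ and $\bar\ell$, has its own track, the path
$$a_\ell,\ b_\ell,\ u_\ell,\ u_{\bar\ell},\ b_{\bar\ell},\ a_{\bar\ell}.$$

Next we add vertices called *tags*: one tag $v^*$ for each track vertex $v$, and one tag $s_{i\ell}$ for each literal $\ell$ of clause $i$. Every tag gets three *pendants* of its own, which are adjacent to nothing else.

Each track vertex $v$ has two sets $R(v)$ and $O(v)$. In the last three rows, $j$ is the variable of $\ell$.

| $v$ | $R(v)$ | $O(v)$ |
|---|---|---|
| $c_j$ | $c_j^*$ | $d_j^*$, and $R(v')$ for each spine neighbor $v'$ |
| $d_j$ | $c_j^*,d_j^*$ | empty |
| $e_i$ | $e_i^*$ | $R(v')$ for each spine neighbor $v'$ |
| $f_i$ | $f_i^*$ | $e_i^*,g_i^*$, and all $s_{i\ell}$ |
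| $g_i$ | $e_i^*,f_i^*,g_i^*$ | $w^*$, where $w$ is its right neighbor |
| $u_\ell$ | $c_j^*,d_j^*,c_j,d_j$ | $u_\ell^*,b_\ell^*$ |
| $b_\ell$ | $c_j^*,d_j^*,c_j,d_j,b_\ell^*$ | $a_\ell^*$ |
| $a_\ell$ | $a_\ell^*$ | $R(b_\ell)$ |

The *fixed arrows* go from each pendant to its tag, from $R(v)$ to $v$, and from $a_\ell$ to each $s_{i\ell}$. Let $F$ consist of the track edges and the edges underlying the fixed arrows. Obtain $H$ by also joining each $v$ to $O(v)$. The operators are free to insert these optional edges in either direction.

Under the hypothesis of Proposition 2(3), the largest possible degree is 15, at the vertex $c_j$ next to $g_M$. Two further facts can be read from the table.

- **(T1)** Each track is an induced subgraph of $H$. Edges between tracks join $c_j$ or $d_j$ to the track of $j$.
- **(T2)** Suppose two vertices are at distance two on a track, or one is $c_j$ or $d_j$ and the other is $a_\ell$ or $b_\ell$. Then one of them, $v$, has $v^*\in R(v)$, and $v^*$ is not adjacent in $H$ to the other.

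For two spine vertices in (T2), take $v$ to be the one on the right.

Call variable $j$ *open* in a DAG if the DAG contains $d_j\to c_j$ and this edge is not covered. A DAG with skeleton between $F$ and $H$ is *regular* if:

- **(R1)** it contains all fixed arrows;
- **(R2)** each track is directed away from one vertex, its *root*;
- **(R3)** whenever $\mathrm{pa}(u_\ell)=R(u_\ell)$, the variable of $\ell$ is open.

By (T1), the tail of a covered track edge is the root of its track. A literal $\ell$ is *true* in a class if the class contains the arrow $u_\ell\to u_{\bar\ell}$.

Let $D_\sigma$ have skeleton $F$ and contain the fixed arrows. Root its main track at $e_1$, and root each variable track at $a_\ell$, where $\ell$ is the literal satisfied by $\sigma$. This DAG is regular. Put $C_\sigma=[D_\sigma]$.

Proposition 2 rests on four lemmas.

**Lemma 5.** *If $D$ is regular, then every member of $[D]$ is regular. The undirected edges of $[D]$ are exactly the covered edges of $D$, and they are pairwise disjoint track edges.*

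We may therefore speak of regular classes.

**Lemma 6.** *In $\mathcal S(F,H)$, every operator on a regular class has type InsertD or DeleteD, and its result is regular.*

**Lemma 7.** *Suppose an operator joins two regular classes, exactly one of which contains the arrow $f_i\to g_i$. Then some literal of clause $i$ is true in both.*

**Lemma 8.** *If $\sigma$ and $\tau$ are adjacent in $\Gamma_\Phi$, then $C_\sigma$ and $C_\tau$ communicate.*

*Proof of Proposition 2.* Lemma 8 gives one direction. For the other, take a sequence of operators from $C_\sigma$ to $C_\tau$. By Lemmas 3(2) and 6, all its classes are regular, and consecutive classes have members that orient the tracks alike.

Call a class *left* if it contains all the arrows $f_i\to g_i$, and *right* if it contains none. Both $C_\sigma$ and $C_\tau$ are left.

If $u_\ell u_{\bar\ell}$ is undirected, its tail in any member has parent set $R(u_\ell)$. By (R3), the main root is then $d_j$, where $j$ is the variable of $\ell$. Hence the class is left if $j$ is left, and right if $j$ is right. A step that changes the status of $u_\ell u_{\bar\ell}$ has this edge undirected at one end. Both ends then have a member with main root $d_j$. So left variables change only between two left classes, and right variables only between two right classes.

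A *crossing* is a minimal segment of the sequence with one end left and the other right. Throughout a crossing, every edge $u_\ell u_{\bar\ell}$ keeps its status and is therefore directed. These edges define an assignment. Each gate gains or loses its rightward arrow during the crossing, so this assignment satisfies $\Phi$ by Lemma 7.

Between consecutive crossings, the sequence avoids all left classes or all right classes. Before the first crossing and after the last, it avoids right classes. Thus $\sigma$, the assignments of the crossings, and $\tau$ form a walk in $\Gamma_\Phi$, possibly with repetitions. Each crossing uses at least one operator, which gives the distance bound. ∎

We now prove the four lemmas in turn.

*Proof of Lemma 5.* We first show that covered edges are track edges. No edge at a tag is covered, because of its pendants. By (T1) and (T2), the only other candidates go from $c_j$ or $d_j$ to $u=u_\ell$.

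Suppose such an edge is covered. The vertices $u_\ell^*$ and $b_\ell^*$ are not adjacent to its tail, while $b_\ell$ and $u_{\bar\ell}$ are children of its tail. Hence $\mathrm{pa}(u)=R(u)$, and $j$ is open. Since $d_j\to c_j\to u$, the covered edge is $c_j\to u$. Thus $\mathrm{pa}(c_j)=\{c_j^*,d_j^*,d_j\}$.

Since $u$ is the root of its track, that whole track descends from $d_j$. So $\mathrm{pa}(d_j)=\{c_j^*,d_j^*\}$, and $d_j\to c_j$ is covered. This contradicts openness.

Reversing a covered track edge preserves (R1) and (R2). For (R3), only edges at $c_j$, $u_\ell$ or $u_{\bar\ell}$ matter.

- For an edge at $c_j$, variable $j$ is open neither before nor after.
- For $u_\ell u_{\bar\ell}$, one endpoint has parent set $R(u_\ell)$ both before and after.
- For $u_\ell b_\ell$, neither $u_\ell$ nor $u_{\bar\ell}$ has that parent set before or after, since $b_\ell^*\to u_\ell\to u_{\bar\ell}$.

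By Lemma 1(2), all members are regular and only track edges are undirected. By (T2) and Lemma 1(1), no two undirected edges meet. Each is therefore a whole chain component and is covered in every member. ∎

*Proof of Lemma 6.* Lemma 5 excludes MakeV. It also excludes DeleteU, since track edges are required. The ends of an optional pair have different parent sets, because of pendants or (T2). This excludes InsertU.

Suppose RemoveV $x\to z\leftarrow y$ applies. Every other parent of $z$ is adjacent to $x$, so $z$ is not a tag. Also $\Pi_x=\Pi_y\subseteq\Pi_z$, so neither $x$ nor $y$ is a tag. Thus all three are track vertices, and they have the same tags as parents.

By (R2), we may assume that $x$ is not on the track of $z$. Then $z=u_\ell$ and $x\in\{c_j,d_j\}$, by (T1) and (T2). But every other track vertex adjacent to $u_\ell$ is adjacent to $x$ in $F$, a contradiction.

So Lemma 3(2) applies. It gives a regular member $D$ of the old class and a member $D'$ of the new class that differ in one optional edge $x\to v$. Clearly $D'$ satisfies (R1) and (R2).

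Suppose that in $D'$ the vertex $u=u_\ell$ has parent set $R(u)$ and its variable $j$ is not open. In both DAGs, $u$ is a root, so its track descends from $c_j$ and $d_j$. In particular $v\ne d_j$. There are two possibilities in $D'$. Either $c_j\to d_j$, and then $d_j\to u$ is covered; or $d_j\to c_j$ is covered, and then so is $c_j\to u$. In both cases $d_j-u$ is undirected in $[D']$.

Since $D$ satisfies (R3), one of the following occurs.

- $v=u$. The operator deletes an edge from $u_\ell^*$ or $b_\ell^*$, neither of which is adjacent to $d_j$. The edge $d_j\to u$ violates (β).
- $v=c_j$, and $d_j\to c_j$ is covered in $D'$ but not in $D$. If the operator is an insertion, $c_j\to u$ violates (α). If it is a deletion, then $x$ is a tag outside $R(d_j)$. It is not adjacent to $d_j$, so $d_j\to c_j$ violates (β).

Hence $D'$ is regular. ∎

*Proof of Lemma 7.* Take members $D,D'$ as in Lemma 3(2), differing in $x\to v$, with $f_i\to g_i$ directed in $[D]$. This edge is covered in $D'$ but not in $D$. So $v\in\{f_i,g_i\}$, and in $D'$
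$$\mathrm{pa}(f_i)=R(g_i),\qquad \mathrm{pa}(g_i)=R(g_i)+f_i .$$

If $v=g_i$, then $D$ has the extra edge and $x$ is not adjacent to $f_i$. This violates (β). If $v=f_i$ and $D'$ has the extra edge, (α) is violated. Hence $D$ has an extra edge into $f_i$, which can only be $s_{i\ell}\to f_i$ for a literal $\ell$ of clause $i$.

Now $f_i$ is the main root, so $b_\ell$ is its descendant. Since $a_\ell\to s_{i\ell}\to f_i$, acyclicity forces $a_\ell\to b_\ell$. Thus $a_\ell$ is a root in both DAGs, and $\ell$ is true in both classes. ∎

*Proof of Lemma 8.* Suppose two regular DAGs differ in an optional edge into $v$. By Lemmas 3(2) and 5, an operator joins their classes provided that
$$\begin{gathered}\text{no covered edge leaves } v \text{ in the larger DAG, and}\\ \text{no covered edge enters } v \text{ in the smaller DAG.}\end{gathered}\tag{A.1}$$

We show how to move a root from $v$ to a track neighbor $v'$, starting and ending with skeleton $F$. Each procedure can also be run backwards. The pairs with $R(v)\subsetneq R(v')$ are $(c_j,d_j)$, $(u_\ell,b_\ell)$ and $(f_i,g_i)$. Call these pairs *nested*. On all other track edges except $u_\ell u_{\bar\ell}$, the two sets are disjoint.

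*Disjoint sets.* Add the edges from $R(v')$ to $v$ one at a time, and then those from $R(v)$ to $v'$.

In the first stage $v$ is the root, so no covered edge enters it. After an addition, an edge $v\to v''$ could be covered only if $(v,v'')$ were nested and $(v'')^*\in R(v')$. This never happens. In the second stage $v'$ is not the root, and $v\to v'$ becomes covered only after the last addition. So (A.1) holds throughout. By symmetry, the same class is reached when the root starts at $v'$.

*Nested sets.* Choose $h\in O(v)\setminus R(v')$ and proceed as follows:

1. Add $h\to v$.
2. Add the edges from $R(v')\setminus R(v)$ to $v$.
3. Delete $h\to v$.
4. Reverse $v\to v'$, which is now covered.
5. Delete the edges added in step 2.

In steps 1–3, $v$ is the root and the larger DAG contains $h\to v$, so no covered edge leaves $v$ in it. In step 5, $v$ is not the root, and $v'\to v$ is not covered in the smaller DAG. So (A.1) holds.

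For $v=c_j$, take $h=w^*$ for a spine neighbor $w$. For $v=u_\ell$, take $h=u_\ell^*$. For $v=f_i$, take $h=s_{i\ell}$ with $a_\ell$ a root, if there is such a literal in clause $i$.

*The edge $u_\ell u_{\bar\ell}$.* With skeleton $F$ and root $u_\ell$, this edge is already covered.

We move the main root only while every variable root is at an end of its track. We move the root of variable $j$ only while the main root is at $d_j$, so that $j$ is open. Hence (R3) always holds.

For acyclicity, arrange the vertices in the order: pendants, starred tags, main track, variable tracks, tags $s_{i\ell}$. The only backward edge that we use is $s_{i\ell}\to f_i$. When it is present, the only parent of $a_\ell$ is $a_\ell^*$, so it closes no cycle.

Starting from $D_\sigma$, we can therefore reset the left variables without crossing a gate. If instead $\sigma$ and $\tau$ agree on the left, we cross the gates using literals satisfied by $\sigma$. We then reset the right variables and return using literals satisfied by $\tau$. ∎

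### A.4. Proof of Theorem 3

A *reversal* is a pair of DAGs $D,D'$ that differ only in the direction of one edge, say $y\to z$ in $D$. Put
$$A=\mathrm{pa}_D(y),\qquad B=\mathrm{pa}_{D'}(z).$$
The *weight* of the reversal is $|A\triangle B|$.

By acyclicity, $A\setminus B$ is the set of vertices of $A$ not adjacent to $z$. Likewise, $B\setminus A$ is the set of vertices of $B$ not adjacent to $y$. The reversal destroys the $v$-structures $y\to z\leftarrow b$ with $b\in B\setminus A$, creates the $v$-structures $a\to y\leftarrow z$ with $a\in A\setminus B$, and changes no others.

**Lemma 9.** *Let $y\to z$ be directed in $C$, and write $\Lambda=\Lambda_{y,z}$.*

1. *Reversing $y\to z$ in a member $D$ gives a DAG if and only if td₂ holds, $\mathrm{pa}(z)=\Pi_z$ and $\Lambda\subseteq\mathrm{pa}(y)$.*
2. *Under td₁ and td₂, some member has $\mathrm{pa}(y)=\Pi_y\cup\Lambda$ and $\mathrm{pa}(z)=\Pi_z$. Reversing the edge in any such member gives a consistent extension of the modified graph of TurnD.*

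**Lemma 10.** *The two classes of a reversal of weight $s$ are joined by at most $s$ operators of $\mathcal O^+$, all preserving the skeleton.*

*Proof of Theorem 3.* An admitted TurnD has a result by Lemma 9. That result contains $z\to y$ by td₃, and it contains the other modified edges because they lie in $v$-structures. So TurnD is valid. Condition td₃ is symmetric, which gives reversibility.

The result of any other operator that preserves the skeleton contains $y\to z$ or $y-z$. Hence $\mathcal O^+$ is distinguishable.

Each operator changes at most one adjacency, so irreducibility requires $\mathcal G$ to be linked. The converse will follow from the distance bound.

Two acyclic orientations of a graph are joined by reversing each differing edge once, with all intermediate orientations acyclic. To see this, sort one topological order into the other by adjacent transpositions. Each reversal has weight at most $2(\Delta-1)$. By Lemma 10, two classes with the same skeleton are therefore at most $p\Delta^2$ operators apart.

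To insert or delete an adjacency $xy$, take a topological order of a member. Move the common neighbors of $x$ and $y$ to the front, followed by $x$ and then $y$. This reverses at most $\Delta(\Delta+1)$ edges. In the new order, the edge $x\to y$ of the larger skeleton is covered and has no common child. By Lemma 3(1), one InsertU or DeleteU makes the change. The cost is at most
$$2(\Delta-1)\Delta(\Delta+1)+1\le 2\Delta^3 .$$
Doing this $L$ times and then correcting the orientation proves the bound. ∎

*Proof of Lemma 9.* Suppose the reversal gives a DAG. Then td₂ holds. Every $w\in N_z$ is a child of $y$, so it cannot be a parent of $z$. Thus $\mathrm{pa}(z)=\Pi_z$.

Suppose $w\in\Lambda$ is a child of $y$ in $D$. Take a shortest path $w=v_1,\dots,v_r=z$ as in the definition of $\Lambda$, and put $v_0=y$. If this path is not directed in $D$, let $v_i\leftarrow v_{i+1}$ be its first backward edge. That edge is undirected in $C$, so $v_{i-1}$ and $v_{i+1}$ are adjacent. For $i=1$ this puts $v_2$ in $N_y$. For $i>1$ it shortens the path, by Lemma 1(1). So the path is directed in $D$, and the reversal closes a cycle. This contradiction shows that $\Lambda\subseteq\mathrm{pa}(y)$.

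Conversely, assume the three conditions, and suppose $D$ has a directed path of length at least two from $y$ to $z$. If it meets $N_y$, its last vertex there belongs to $\Lambda$. That vertex is a parent of $y$, which is impossible. Otherwise its first and last edges are directed in $C$. Repeatedly shortening $a\to a'-a''$ to $a\to a''$ gives a path forbidden by td₂. This proves part 1.

In part 2, the member exists by Lemma 1(3), since $y$ and $z$ lie in different chain components. Its reversal is acyclic by part 1 and contains all arrows of the modified graph. Its new $v$-structures are $a\to y\leftarrow z$, with $a\in\Pi_y\cup\Lambda$ not adjacent to $z$. All of them occur in the modified graph. ∎

*Proof of Lemma 10.* We use induction on $s$. If $s=0$, the classes coincide. Let $s\ge1$, and take $\Pi_y$, $N_y$ and $\Lambda$ in $C=[D]$.

First we describe a reduction for $s\ge2$. Let $q\in(A\setminus B)\cap N_y$. By Lemma 2, we may assume that $q\to y$ is covered in $D$, without changing $A$, $B$, $[D]$ or $[D']$. Let $E$ be obtained from $D$ by reversing $q\to y$, so that $[E]=C$.

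Suppose that reversing $y\to z$ in $E$ gives a DAG $E'$. This reversal has weight $|(A-q)\triangle B|=s-1$. The DAGs $E'$ and $D'$ differ only in the edge $qy$, and that reversal has weight
$$|(A-q)\triangle(A-q+z)|=1 .$$
The induction hypothesis then gives the result. It remains to find such a $q$ or to recognize a single operator.

*Case 1: $y-z$ is undirected in $C$.* Then $B\subseteq A$, because the edge lies in no $v$-structure. Also $A\setminus B\subseteq N_y$, because $\Pi_y=\Pi_z$. If $s=1$, the reversal is a MakeV by Lemma 3(3). If $s\ge2$, take any $q\in A\setminus B$. In $E$, all other parents of $z$ are parents of $y$, so $E'$ is acyclic.

*Case 2: $y\to z$ is directed in $C$, and $A\ne\Pi_y\cup\Lambda$.* By Lemma 9(1), there is $q\in A\setminus(\Pi_y\cup\Lambda)$. It lies in $N_y$. It is not adjacent to $z$, since otherwise it would belong to $\Lambda$. In $E$, the parents of $y$ still include $\Lambda$, so $E'$ is acyclic by Lemma 9(1). Moreover $s\ge2$, since otherwise $y\to z$ would be covered in $E$. The reduction applies.

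The same two cases can be considered with $D$ and $D'$ interchanged. If neither occurs on either side, the edge is directed in both classes, and both DAGs are members of the kind described in Lemma 9(2). Conditions td₁ and td₂ hold on both sides, by Lemmas 1(3) and 9(1). TurnD takes each class to the other, so td₃ holds and one operator suffices. ∎
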